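# Isotonic Regression under Lipschitz Constraint in $N\,2^{O(\log^* N)}$ Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Least-squares isotonic regression under a Lipschitz constraint fits to $N$ ordered, weighted observations a sequence whose $i$th increment lies between zero and a given bound $c_i$. The Lipschitz pool adjacent violators algorithm solves this problem in $O(N^2)$ time, and the best published bound known to us is $O(N\log N)$.

We give a randomized algorithm that finds the exact solution with an expected number $N\,2^{O(\log^* N)}$ of arithmetic operations, for arbitrary positive weights and arbitrary bounds. If the ratio of the largest to the smallest positive $c_i$ is bounded, as it is for equally spaced data with a single Lipschitz constant, the expected number of operations is $O(N)$, which is optimal.

**Keywords** Isotonic regression · Lipschitz constraint · Randomized algorithm · Prune and search

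## 1 Introduction

In many regression problems, the response is known to increase with the explanatory variable, although no parametric form for the relationship is available. Isotonic regression uses this knowledge alone. For completely ordered data, the pool adjacent violators (PAV) algorithm [1, 2] finds the least-squares estimate in linear time. The estimate may have large jumps, and a natural remedy is to bound its slope as well. One would like to know how much this second constraint adds to the cost of the computation.

Yeganova and Wilbur [3] solved the constrained problem in $O(N^2)$ time with their LPAV algorithm. Agarwal, Phillips and Sadri [4] obtained $O(N\log N)$ by dynamic programming. They treat equal bounds on the increments and note that their method allows weights and unequal bounds. Kakade et al. [5] gave another $O(N\log N)$ algorithm for use in learning single index models, and Hu, Tian and Yang [6] gave an $O(N\log^2N)$ algorithm for general lower and upper bounds. Linear time is known when each increment is bounded on one side only [7].

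Here we show that the logarithmic factor is not necessary. Let $U$ be the ratio of the largest to the smallest positive bound on an increment. Let $\log^*x$ be the number of times the binary logarithm must be applied to $x$ to obtain a value of at most 1. We prove that the exact solution can be found in expected time

$$N\cdot 2^{O(1+\log^*\min\{N,U\})}.$$

For every input, this is asymptotically smaller than $N$ times any fixed iterate of the logarithm. For bounded $U$, which includes the path problem as posed in [4], it is linear. We assume that the observations are given in order. An arithmetic operation on real numbers, a comparison and the choice of a random index each take unit time. The expectation is over the choices of the algorithm only.

Several of our tools are borrowed. We work with the cumulative sum diagram [2], and store convex hulls by their bridges [8], in relative coordinates as in [4]. Our maximum principle is akin to the monotonicity behind Chandrasekaran's method [9] and LPAV. The search inside a block follows the ideas of prune and search [10], random sampling [11] and tentative pruning [12]. The approximate solutions of Sect. 4 adapt the augmentations used for convex cost flows [13].

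Section 2 restates the problem in terms of polygonal functions that we call *strings*. Section 3 reduces it to problems of polylogarithmic size and obtains the bound $N\,2^{O(\log^*N)}$. Section 4 replaces $N$ by $\min\{N,U\}$ in the exponent. Section 5 says what remains open.

## 2 Strings and Junctions

Suppose that we have data $\{(s_i,w_i,p_i)\}_{i=1}^N$ with $s_1<\dots<s_N$ and $w_i>0$, and finite Lipschitz parameters $\lambda_i\ge0$. Put $c_i=\lambda_i(s_{i+1}-s_i)$. The problem of [3] is

$$\min \sum_{i=1}^N w_i(p_i-y_i)^2, \tag{1}$$

$$\text{s.t.}\quad 0\le y_{i+1}-y_i\le c_i,\quad i=1,\dots,N-1. \tag{2}$$

We may assume that $c_i>0$, since otherwise two observations can be pooled. Constraints $l_i\le y_{i+1}-y_i\le l_i+c_i$ reduce to (2) by subtracting the partial sums of the $l_i$.

Let $x_j=\sum_{i\le j}w_i$ and $P_j=\sum_{i\le j}w_ip_i$. Let $Z$ be the continuous function with $Z(0)=0$ and slope $y_i$ on $[x_{i-1},x_i]$. We call $x_1,\dots,x_{N-1}$ the *junctions*, and $v_j=y_{j+1}-y_j$ the *bend* at junction $j$. Take $y_1$ and the bends as variables. The derivative of (1) in $y_1$ is $2(Z(x_N)-P_N)$, and when it vanishes the derivative in $v_j$ is $2(P_j-Z(x_j))$. Thus $y$ is optimal if and only if $Z(x_N)=P_N$ and, at every junction,

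$$0\le v_j\le c_j,\qquad Z(x_j)>P_j\Rightarrow v_j=c_j,\qquad Z(x_j)<P_j\Rightarrow v_j=0. \tag{3}$$

A *string* on an interval is a continuous polygonal function that bends only at junctions and satisfies (3) at all junctions inside the interval. The *string problem* asks for the string with given heights at the two ends. This is again a problem (1), (2), whose data are the slopes of the polygon through the end points and the points $(x_j,P_j)$. Its solution is therefore unique and continuous in the end heights. Its *size* is the number of junctions plus one.

The *state* of a string at a junction is $t_j(Z)=Z(x_j)-P_j+v_j$. By (3),

$$v_j=\min\{\max\{t_j,0\},c_j\},\qquad Z(x_j)=P_j+t_j-v_j,$$

so the bend and the height are nondecreasing functions of the state. Any other point may be regarded as a *dummy* junction with $c=P=0$; its state is its height.

**Theorem 2.1** *If two strings satisfy $Z\le\tilde Z$ at both ends of an interval, then $Z\le\tilde Z$ on the interval, and $t_j(Z)\le t_j(\tilde Z)$ at every junction inside it.*

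*Proof* On a maximal interval where $Z>\tilde Z$, condition (3) gives $v_j\ge\tilde v_j$. Then $Z-\tilde Z$ is convex and vanishes at the ends of that interval, which is impossible. If $Z(x_j)<\tilde Z(x_j)$, the states are ordered in the same way. If the heights are equal, then $Z-\tilde Z$ has a maximum at $x_j$, so $v_j\le\tilde v_j$. □

In particular, the set on which two strings agree is an interval, possibly empty.

We use two operations that take linear time. A string can be *extended* across further junctions by choosing each bend according to (3), with bend 0 when $Z(x_j)=P_j$. Junctions whose bends are known can be *removed* by subtracting their sum $\sum v_j(x-x_j)_+$ from all heights, including the remaining $P_i$.

We also need a data structure. Consider a row of leaves, where leaf $i$ holds an affine function $g_i$ and $O(1)$ points, and the abscissas of the points increase strictly along the row. For a range of consecutive leaves, the *adjusted ordinate* of a point $(X,Y)$ is $Y-\sum g_k(X)$, summed over the leaves of the range that precede the point's own leaf. A *query* specifies a range and a slope $a$. It returns the sum of the $g_k$ over the range, and the leftmost points that maximize and minimize the adjusted ordinate minus $aX$.

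**Theorem 2.2** *In a binary tree of height $H$ over the leaves, a query takes $O(H^2)$ time and a change of one leaf takes $O(H^3)$ time. Two such trees can be joined under a new root in $O(H^2)$ time.*

*Proof* We treat maxima; minima are symmetric. Each node stores the sum of its functions $g_k$. Suppose that both children contain points. Let $M_L(a)$ and $M_R(a)$ be the maxima over the two children, with ordinates adjusted for the range of the node. The function $M_R-M_L$ is strictly decreasing and has a unique zero $a^*$, which the node stores. A query for the whole node goes left if $a\ge a^*$. Otherwise it goes right, after adding to $a$ the slope of the left child's sum. A child without points is skipped. This takes $O(H)$ time, and any range consists of $O(H)$ nodes.

To compute $a^*$, note that two queries to the children compare it with any given number. We can therefore run the query for the unknown slope $a^*$ in each child in $O(H^2)$ time. The line through the two points found has slope $a^*$. A change of one leaf requires this computation at $H$ nodes. □

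It follows that a balanced tree can be built in linear time.

## 3 Arbitrary Lipschitz Bounds

Consider a string problem with $n$ junctions, solution $Z^*$ and states $t_j^*$. We will divide it into short blocks and find the heights of $Z^*$ at the ends of the blocks. Each block conducts its own search by posing questions about $Z^*$. We first show that one of the pending questions can always be answered.

A *post* is an end of the whole interval, or a junction at which $Z^*(x_j)=P_j$ has been established. A *span* is the interval between two consecutive posts. A *guess* assigns a state $\hat t_j$, and hence a height $\hat z_j$ and a bend $\hat v_j$, to each junction inside a span, including finitely many dummies. Let $\hat Z$ be the polygonal function with bends $\hat v_j$ that agrees with $Z^*$ at the two posts. Put $d_j=\hat z_j-\hat Z(x_j)$, and put $d=0$ at the posts.

Some junctions are designated as *probes*. The guess is *regular* if every other junction $j$ has one of the following properties:

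(R1) $\hat t_j=t_j^*$.

(R2) The point $(x_j,d_j)$ lies on the segment from $(x_i,d_i)$ to $(x_k,d_k)$, for some junctions or posts with $x_i<x_j<x_k$.

**Theorem 3.1** *Let the guess be regular. If $d$ is positive at some probe, the leftmost probe $i$ with largest $d_i$ satisfies $t_i^*<\hat t_i$. If $d$ is negative at some probe, the leftmost probe $i$ with smallest $d_i$ satisfies $t_i^*>\hat t_i$. If $d$ vanishes at all probes, then $\hat Z=Z^*$ on the span.*

*Proof* Suppose that $d$ is positive somewhere, and let $i$ be its leftmost maximizer among all junctions. Assume that $t_i^*\ge\hat t_i$. Then $E=Z^*-\hat Z$ satisfies $E(x_i)\ge d_i>0$. The leftmost maximizer of $E$ is a junction $j$ at which $E$ has a negative bend. Hence $t_j^*<\hat t_j$, and

$$E(x_j)\le d_j\le d_i\le E(x_i)\le E(x_j).$$

So $i$ and $j$ both maximize $d$ and $E$. This forces $i=j$, a contradiction.

Thus $t_i^*<\hat t_i$, and $i$ fails (R1). As a leftmost maximizer, it also fails (R2), so it is a probe. The second statement is symmetric. Finally, if $d$ vanishes at the probes, it vanishes everywhere, and $\hat Z$ is a string. □

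We call a strict inequality supplied by this theorem an *answer*. To find an answer, one needs the guessed heights at the probes only.

The numbers $0$ and $c_j$ are the *thresholds* of junction $j$. A threshold $\beta$ is *settled* once we have established $t_j^*\le\beta$ or $t_j^*\ge\beta$. When both are settled, the bend is known or the junction becomes a post. A junction is *live* if it is not a post and its bend is unknown. Junctions with known bends are removed, and every guess gives them their true states; their heights are not needed. A *part* is an interval with no post inside it, whose ends are posts or dummies.

Our guesses will be regular for the following reason. Suppose that the guessed heights at two points, and the guessed states of the live junctions between them, come from a single string. With the removed bends restored, this string differs from $\hat Z$ by an affine function. These live junctions therefore satisfy (R2).

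A *test* compares $Z^*(\xi)$ with a height $h$, where $\xi$ is a dummy in a part, with live junctions of the part on both sides. We make $\xi$ a probe with height $h$. It divides the part into two *arms*, on which we must keep a guess while we wait for an answer. We describe the left arm $[\xi_0,\xi]$; the right arm is its mirror image.

Let $S_\alpha$ be the string on the arm with end heights $\alpha$ and $h$, and let $\alpha^*=Z^*(\xi_0)$. If $\xi_0$ is a post, we guess $S_{\alpha^*}$. Otherwise we keep a *bracket* $(\alpha^-,\alpha^+)$ containing $\alpha^*$, initially the whole line. The states $t_j(\alpha)=t_j(S_\alpha)$ are nondecreasing in $\alpha$; set $t_j(\pm\infty)=\pm\infty$. A threshold $\beta$ of a live junction $j$ of the arm is *open* if $t_j(\alpha^-)<\beta<t_j(\alpha^+)$.

In the first stage, we choose an open threshold uniformly at random and find $\alpha$ in the bracket with $t_j(\alpha)=\beta$. We guess $S_\alpha$ and make $\xi_0$ a probe. An answer at $\xi_0$ replaces one end of the bracket by $\alpha$. This step is repeated as long as open thresholds remain.

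A junction without open thresholds satisfies one of $t_j\le0$, $t_j\ge c_j$ and $0\le t_j\le c_j$ throughout the bracket. In the first two cases its bend is constant, and in the third its height is $P_j$. The leftmost junction so far placed in the third case is the *anchor*. To the right of the anchor, $S_\alpha$ is the same for all $\alpha$ in the closed bracket.

The second stage begins when no threshold is open. Then $S_{\alpha^*}$ has the same bends as the last $S_\alpha$, except possibly at the anchor. We guess $S_{\alpha^*}$, so that $\xi_0$ satisfies (R1) and is no longer a probe. If there is an anchor $k$, we make it a probe with state $0$, and after an answer $t_k^*>0$ we change its state to $c_k$. Both states have height $P_k=S_{\alpha^*}(x_k)$. The answers at $k$ lead to one of three outcomes:

- If $t_k^*<0$, then $Z^*(x_k)<S_{\alpha^*}(x_k)$, and Theorem 2.1 gives $Z^*(\xi)<h$.
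- If $t_k^*>c_k$, then likewise $Z^*(\xi)>h$.
- If $0<t_k^*<c_k$, then $k$ becomes a post. Moreover $Z^*=S_{\alpha^*}$ on $[\xi_0,x_k]$, so the bends inside this interval are known.

The test is *completed* by either of the first two outcomes, or by an answer at $\xi$. It is *interrupted* by the third outcome, or when Theorem 3.1 shows that $\hat Z=Z^*$.

**Theorem 3.2** *A test in a part with $b$ live junctions uses $O(\log b)$ answers in expectation, in whatever order they arrive. It solves string problems with at most $b$ junctions each and expected total size $O(b)$, and does $O(b)$ other work in expectation.*

*Proof* During the first stage, remove from the arm the junctions of constant bend, and cut the arm at the anchor. If $r$ thresholds are open, this shortened arm has at most $r$ junctions. Its strings represent $S_\alpha$ for all $\alpha$ in the closed bracket.

Given an open threshold $\beta$ of junction $j$, solve the string problem between $(x_j,P_j)$ and the right end of the shortened arm. Give $j$ the bend $\beta$, and extend to $\xi_0$. The height $\alpha$ reached there lies in the bracket, by Theorem 2.1 applied to the shortened arm. Thus a step requires one string problem of size at most $r$, and $O(r)$ other work.

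This construction assigns a definite value $\alpha$ to each open threshold. After an answer, the thresholds still open have their values strictly on one side of the chosen value. If the chosen value has rank $R$, with ties ordered arbitrarily, at most $\max\{R-1,r-R\}$ remain. The expectation of this number is at most $3r/4$, and the bounds for the first stage follow by summation. The second stage uses one string problem and at most two answers. □

We now use tests to settle thresholds. Let $q=3000$. A part with $b\ge q$ live junctions performs a *round* as follows. Fix an unsettled threshold $\beta_j$ at each live junction. For live $i<j$, let $S^{ij}$ be the string on the part with states $\beta_i,\beta_j$ obtained by solving between $(x_i,P_i)$ and $(x_j,P_j)$ and extending both ways. Choose a pair uniformly at random and put $S=S^{ij}$.

Divide the live junctions into $q$ consecutive nonempty groups of at most $\lceil b/q\rceil$ junctions, separated by dummies. Test each of these dummies $\xi$ in turn against $S(\xi)$. If $Z^*<S$ at both dummies of a group, then $t_k^*\le t_k(S)$ in that group, and every $\beta_k\ge t_k(S)$ there is settled. The case $Z^*>S$ is symmetric.

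**Theorem 3.3** *Let $r$ and $r'$ count the unsettled thresholds of the live junctions of a part before and after a round, with $r'=0$ if a test is interrupted. Then $\mathbb E r'\le(1-1/1200)\,r$.*

*Proof* Call $k$ *good* for a pair $\{i,j\}$ not containing it if $t_k(S^{ij})$ lies in the closed interval between $t_k^*$ and $\beta_k$. We claim that, among any nine live junctions, one is good for a pair of the others.

If three of them, $i<k<j$, have $t^*=\beta$, then $S^{ij}=Z^*$ on $[x_i,x_j]$, and $k$ is good. Otherwise four of them, $i<j<k<l$, have the same strict sign of $t^*-\beta$; say $t^*<\beta$.

If the states of $S^{jk}$ at both $i$ and $l$ were at most those of $Z^*$, Theorem 2.1 would give $\beta_j\le t_j^*$. By symmetry, we may therefore assume that $t_l(S^{jk})>t_l^*$. If $t_l(S^{jk})\le\beta_l$, then $l$ is good for $\{j,k\}$. If not, then $Z^*\le S^{jl}\le S^{jk}$ at $x_j$ and $x_l$. Hence $t_k^*\le t_k(S^{jl})\le\beta_k$, and $k$ is good for $\{j,l\}$. This proves the claim.

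Consequently, at least a fraction $1/\binom93=1/84$ of all triples contain a junction that is good for the other two. The number $Y$ of junctions good for the random pair thus satisfies

$$\mathbb EY\ge\frac{\binom b3}{84\binom b2}=\frac{b-2}{252}.$$

Suppose that all tests are completed. Their outcomes are strict, so the interval where $S=Z^*$ contains no tested dummy. Apart from the two end groups and at most one other, $S-Z^*$ therefore has a constant strict sign between the two dummies of each group. In such a group, $\beta_k$ is settled for every good $k$. The three exceptional groups contain at most $6b/q=b/500$ junctions, so $r'\le r-Y+b/500$.

This inequality also holds after an interruption, because $Y\le b\le r$. Finally, $(b-2)/252-b/500\ge b/600\ge r/1200$. □

A part with fewer than $q$ live junctions makes each of them a probe, with an unsettled threshold as its state. Each answer then settles a threshold.

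It remains to combine the parts. Put $B=\lceil\log^4n\rceil$. Cover the junctions by $m=\lceil n/B\rceil$ disjoint closed intervals with dummy ends, called *blocks*, each containing at most $B$ junctions. A block without posts is a single part. A block with posts has two parts, which run from its ends to its first and last posts. We ignore the stretch between these posts, since only the heights at the ends of the block are sought.

Each block owns two leaves in the tree of Theorem 2.2. The leaf of a part holds $g(x)=\sum\hat v_j(x-x_j)$ and, for each probe $i$, the point

$$\Big(x_i,\ \hat z_i-\sum\hat v_j(x_i-x_j)_+\Big).$$

Both sums run over all junctions inside the part, and heights are in the original coordinates. For the range of leaves in a span, $d_i$ is the adjusted ordinate minus an affine function. That function is determined by the two posts and the sum of the $g$. Hence $O(1)$ queries suffice to apply Theorem 3.1.

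Leaves can be prepared within the work already counted. The sum $\sum\hat v_j(x-x_j)$ over the live junctions of an arm is the last linear piece of $S_\alpha$ minus its first. Both pieces are read from the shortened arm by adding back a running sum of removed terms, and the piece at $\xi$ stays fixed once there is an anchor. To split a part at a post, we keep at each live junction the sum of $v_j(x-x_j)$ over the removed junctions of the part to its left. This costs $O(b)$ per round.

### 3.1 Block Algorithm

Step 1. If $n$ is below a sufficiently large constant, solve the problem directly and stop.

Step 2. Form the blocks, start the search in each, and build the tree.

Step 3. While some span contains a block end of unknown height, apply Theorem 3.1 to that span and execute:

- Step 3A. If $\hat Z=Z^*$, record the heights at its block ends and stop the searches in its parts.
- Step 3B. Otherwise, give the answer to the part that owns the probe. Let it form its next guess, starting a new test or round when required. Split the span at any new posts, and update the leaves of the block.

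Step 4. Solve each block with the recorded end heights, and join the results by straight segments.

All string problems arising in Steps 2–4 are solved recursively.

**Theorem 3.4** *The block algorithm solves a string problem with $n\ge2$ junctions in expected time $n\,2^{O(\log^*n)}$.*

*Proof* The guesses are always regular, so every answer and every recorded height is correct.

A block performs at most three sequences of rounds: one before it has a post, and then one for each of its two parts. Indeed, suppose that a part with a post at one end is interrupted by a new post. That post comes from the arm at the other end, so the part that remains has no live junctions. Posts found at the end of a round merely shorten such a part.

By Theorem 3.3, each sequence has expected length $O(\log B)$, and the expected sum of $b$ over its rounds is $O(B)$. By Theorem 3.2, a block therefore uses $O(\log^2B)$ answers, recursive calls of total size $O(B)$, and $O(B)$ other work, all in expectation. Each answer costs $O(\log^3n)$ in the tree, and Step 3A costs $O(m\log^2n)$ in all. The expected work outside the recursive calls is thus

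$$O(n+m\log^2B\,\log^3n)=O(n).$$

Let $f(n)$ be the supremum of the expected time per unit of size over problems with at most $n$ junctions. Every recursive call has at most $B$ junctions and uses fresh random choices. Hence $f(n)\le Cf(\lceil\log^4n\rceil)$ for large $n$ and an absolute constant $C$. Two iterations reduce a large argument below its logarithm, so $f(n)=2^{O(\log^*n)}$. □

## 4 Lipschitz Bounds of Limited Spread

Now rescale the data so that $1\le c_j\le U$. We use the following result of Yu, Chen and Li [7, Sect. 4]. For positive weights and $\mu_i,\nu_i\in[0,\infty]$, the function

$$\sum_i w_i(y_i-p_i)^2+\sum_i\mu_i(y_i-y_{i+1})_++\sum_i\nu_i(y_{i+1}-y_i)_+$$

can be minimized in $O(N)$ time, where an infinite coefficient denotes a constraint.

Suppose that a feasible vector $y$ is within $1/5$ of the solution of (1), (2) in every coordinate. If $v_j\le c_j/2$, the upper constraint at $j$ is inactive at the solution; otherwise the lower one is. Dropping these inactive constraints does not change the solution. After subtracting the partial sums of the retained bounds, we have a problem of the above form with coefficients $0$ and $\infty$. It is therefore enough to find such a $y$.

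Consider a problem with $n$ observations and *nodes* $0,\dots,n$, where $P_0$ and $P_n$ are the end heights. Call $y$ a *$\delta$-solution* if it is the exact solution for some data $p'$ with $\max_i|p_i'-p_i|\le\delta$. Put

$$e_j=P_0+\sum_{i\le j}w_iy_i-P_j.$$

A junction is *raisable* if $v_j<c_j$ and *lowerable* if $v_j>0$; the two end nodes count as both. A *transfer* of $\theta\ge0$ from node $b$ to node $a$ adds $\theta$ to $y_{a+1},\dots,y_b$ if $a<b$, and subtracts $\theta$ from $y_{b+1},\dots,y_a$ if $a>b$. It raises $v_a$ and lowers $v_b$ by $\theta$, where these are defined, and changes no other bend.

**Theorem 4.1** *A $\delta$-solution is within $\delta$ of the solution in every coordinate. A feasible $y$ is a $\delta$-solution if and only if*

$$e_a-e_b\le\delta|x_a-x_b|\quad\text{for all raisable }a\text{ and lowerable }b. \tag{4}$$

*If a $\delta$-solution satisfies (4) with equality for some $a\ne b$, a feasible transfer of at most $2\delta$ from $b$ to $a$ gives another $\delta$-solution.*

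*Proof* Let $y$ and $y^*$ be the solutions for $p'$ and $p$. Let $I$ be a maximal run of indices on which $y_i-y_i^*$ attains its maximum. We have $v>v^*$ at the junction before $I$ and $v<v^*$ at the junction after it, when these exist. So $y$ can be slightly lowered on $I$, and $y^*$ slightly raised. Optimality gives

$$\sum_Iw_i(y_i-p_i')\le0\le\sum_Iw_i(y_i^*-p_i),$$

and the maximum is at most $\delta$. The minimum is treated in the same way.

Put $\psi_j=\sum_{i\le j}w_i(p_i'-p_i)$. By (3), a feasible $y$ is optimal for $p'$ exactly when $e\le\psi$ at raisable nodes and $e\ge\psi$ at lowerable nodes. The bound on $p'-p$ says that $\psi$ is $\delta$-Lipschitz in $x$, so (4) is necessary. Conversely, given (4), the choice $\psi_j=\max_a(e_a-\delta|x_a-x_j|)$, over raisable $a$, has these properties and has $\psi_0=0$.

Equality in (4) forces $e=\psi$ at $a$ and $b$. Between these nodes, it forces $p'-p=-\delta$ if $a<b$, and $p'-p=\delta$ if $a>b$. Apply the transfer to $p'$ as well as to $y$. Then $p'$ stays within $\delta$ of $p$, and $e-\psi$ is unchanged. Bends change only where $e-\psi=0$, so optimality is preserved. □

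For $\eta\le1/4$, call a junction *$\eta$-marginal* if $0<\min\{v_j,c_j-v_j\}<\eta$. Such junctions may permit only small transfers, so we keep their number low.

**Theorem 4.2** *A $\delta$-solution with $k$ $\eta$-marginal junctions can be turned, by at most $k$ transfers, into a $(\delta+\eta)$-solution with at most one.*

*Proof* Scan the marginal junctions from left to right, holding one of them, $j$. Transfer between $j$ and the next marginal junction, moving $v_j$ toward its nearer bound, until one of the two reaches a bound. Then hold whichever is still marginal, or the next marginal junction if neither is.

All transfers that change a given $y_i$ have the same held junction, so their total is less than $\eta$. Each takes place between junctions where $e=\psi$. Applying it to $p'$ as well therefore preserves optimality. □

We will split the problem at junction $m=\lfloor n/2\rfloor$. Give both halves the end height $h$ at $x_m$, and let $\varphi(h)$ be the bend at $x_m$ when their solutions are joined.

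If $h$ increases by $\varepsilon$, the change in the left string is convex by Theorem 2.1, so its last slope grows by at least $\varepsilon/(x_m-x_0)$. Similarly, the first slope of the right string decreases. Thus $\varphi$ is a continuous decreasing bijection of the real line.

**Theorem 4.3** *In expected time $O(\sqrt n\log n)$, one can compute a random height $\tilde h$ with $\mathbb E|\varphi(\tilde h)|=O(Un^{3/4})$.*

*Proof* Divide the junctions inside each half into $O(\sqrt n)$ consecutive groups of at most $\lceil\sqrt n\rceil$. Choose one junction from each group, uniformly and independently. Let $\omega_j$ be the size of the group if $j$ is chosen, and zero otherwise. The *sample problem* has the same end heights, but only the chosen junctions, with bounds $\omega_jc_j$. Solve it by Theorem 3.4, and let $\tilde h$ be its height at $x_m$. Then $\tilde\varphi(\tilde h)=0$, where $\tilde\varphi$ is the analogue of $\varphi$ for the sample.

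Fix $h$ and one half, and let $S$ and $\tilde S$ be the true and sample strings there. With $v_j$ the bends of $S$, let $\Delta$ be the maximum of $|\sum(\omega_j-1)v_j|$ over runs of consecutive junctions. The sums over whole groups are independent and have mean zero, and a sum over any subset of a group is $O(U\sqrt n)$. Doob's inequality gives $\mathbb E\Delta^2=O(U^2n^{3/2})$.

Consider a maximal interval on which $\tilde S>S$. There $\tilde v_j\ge\omega_jv_j$ by (3), so the slope of $\tilde S-S$ falls by at most $\Delta$ between any two points. This slope is positive at the beginning of the interval and negative at its end, so it lies in $[-\Delta,\Delta]$ throughout. The same holds where $\tilde S<S$. Combining the two halves, we get

$$\mathbb E\big(\tilde\varphi(h)-\varphi(h)\big)^2=O(U^2n^{3/2})\quad\text{for every fixed }h.$$

For $s>0$, define $h_s$ by $\varphi(h_s)=s$. If $\varphi(\tilde h)>s$, then $\tilde h<h_s$, and so $\tilde\varphi(h_s)<0$. This has probability $O(U^2n^{3/2}/s^2)$. The other tail is symmetric, and integration over $s$ completes the proof. □

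Suppose now that we have $\delta$-solutions of the two halves with a common height $h$. We *merge* them by changing $h$ and $v_m$ until (3) holds at $m$, with $h$ in place of $Z(x_m)$.

During the merge, compute $e_m$ with $h$ in place of $P_m$. The halves are then $\delta$-solutions exactly when (4) holds within each half, with $m$ counted as an end node. Assume that $v_m$ is too large for (3), and repeat the following step.

Raise $h$, which lowers $e_m$, until $e_a-e_m=\delta|x_a-x_m|$ for some raisable $a\ne m$. Let $\rho=c_a-v_a$, or $\rho=\infty$ if $a$ is an end node. Transfer $\rho$ from $m$ to $a$ if $\rho\le2\delta$, and transfer $\delta$ otherwise.

We stop the moment (3) holds at $m$, even in the middle of a step. If $v_m$ is too small, we instead lower $h$ and transfer from lowerable nodes $b$ to $m$, with $\rho=v_b$ at a junction.

**Theorem 4.4** *Let $0<\eta\le\delta\le1/4$, and let each half have at most one $\eta$-marginal junction. The merge takes at most $(|v_m|+U)/\eta+3$ steps, where $v_m$ is the initial bend. It gives a $\delta$-solution of the whole problem with at most four $\eta$-marginal junctions.*

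*Proof* By Theorem 4.1, both halves remain $\delta$-solutions. The pair $(h,v_m)$ moves continuously. It satisfies (3) before a decreasing $v_m$ falls below $0$, or an increasing $v_m$ exceeds $c_m$. So the total transferred is at most $|v_m|+U$.

A complete step leaves the junction that it uses either at a bound or at least $\delta$ from both bounds. A complete step transfers less than $\eta$ only if it eliminates one of the two marginal junctions. This gives the number of steps. New marginal junctions can arise only at $m$ and in the last step.

Finally, join the data perturbations of the two halves, and apply them to the data of the whole problem. At nodes other than $m$, the value of $e-\psi$ is the same as in the corresponding half. At $m$, with $P_m$ restored, it is $h-P_m$. Hence the optimality conditions hold everywhere. □

We represent $y$ by $y_1$ and the bends, so that a transfer changes $O(1)$ numbers. We keep two trees as in Theorem 2.2, with one leaf for each junction and $g_j(x)=v_j(x-x_j)$. The point $(x_j,P_j)$ is present in the first tree if $j$ is raisable, and in the second if it is lowerable.

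The adjusted ordinate of this point is $-e_j$ plus a known affine function of $x_j$. Thus the node needed in a step is found by one query on each side of $m$, with the end nodes checked separately. In trees of height $O(\log n)$, a step takes $O(\log^3n)$ time.

Let $D\ge0$ be the least integer with $N/2^D\le(2U)^8$, and put

$$\eta_k=\frac1{20(k+1)^2},\qquad \delta_k=\frac1{10}+\sum_{i=0}^k\eta_i<\frac15.$$

The following procedure is called on the whole problem at level $k=D$.

### 4.1 Merge Algorithm

Step 1. If $k=0$, solve the problem by the block algorithm, apply Theorem 4.2 with $\eta_0$, build the two trees, and return.

Step 2. Compute $\tilde h$ by Theorem 4.3.

Step 3. Call the procedure at level $k-1$ on both halves, with height $\tilde h$ at $x_m$.

Step 4. Join their trees, with a leaf for $m$ between them. Merge the halves with $\delta=\delta_{k-1}$.

Step 5. Apply Theorem 4.2 with $\eta_k$. Return $y_1$, the trees, and the remaining marginal junction, if any.

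The subproblems share the arrays $x$, $P$ and $c$, and only their end heights are new, so Step 3 requires no copying.

**Theorem 4.5** *Problem (1), (2), with ordered data and arbitrary positive weights, can be solved exactly in expected time $N\cdot2^{O(1+\log^*\min\{N,U\})}$. For bounded $U$, the expected time is $O(N)$.*

*Proof* By Theorems 4.2 and 4.4 and induction, a call at level $k$ returns a $\delta_k$-solution with at most one $\eta_k$-marginal junction. By Theorem 4.1, the final vector is within $1/5$ of the solution. As shown at the beginning of this section, the exact solution is then found in $O(N)$ time.

The calls at level 0 have total size $N$, and each has size at most $\min\{N,(2U)^8+1\}$. By Theorem 3.4, their expected cost is within the stated bound.

A call of size $n$ at level $k\ge1$ has $n\ge U^8$ and $k=O(\log n)$. Its merge starts with $|v_m|\le|\varphi(\tilde h)|+2/5$. By Theorems 4.3 and 4.4, its expected cost outside Step 3 is

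$$O\big(Un^{3/4}\eta_k^{-1}\log^3n\big)=O\big(n^{7/8}\log^5n\big).$$

The calls of one level therefore cost $O(Nn^{-1/8}\log^5n)$ together. Since $n$ doubles from level to level, up to rounding, the sum over all levels is $O(N)$. □

## 5 Concluding Remarks

We have shown that least-squares isotonic regression of ordered data under a Lipschitz constraint takes $N\,2^{O(\log^*N)}$ expected arithmetic operations. When the bounds on the increments are within a constant factor of one another, the expected cost is linear, like that of PAV. This is optimal, since the output has $N$ entries.

We have not proved a linear bound for arbitrary $c_i$, because each level of recursion in the block algorithm loses a constant factor. We also do not know whether the random choices can be avoided. Our constants are large and have not been optimized, so the results concern asymptotic complexity and not speed on data of ordinary size.
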